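\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.1in,top=1.3in,right=1.1in,bottom=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pa}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Growth rates for critical points of random sections]{An elementary proof of the growth rates for critical points of random holomorphic sections over complex projective space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Garcia's theorem on the exponential growth, as $m\to\infty$ with the degree $N\ge2$ fixed, of the expected number of critical points of Morse index $2m-k$ of an $SU(m+1)$-invariant Gaussian section of $\mathcal O(N)\to\C\Pa^m$, for $k$ fixed or asymptotically proportional to $m$. After the Kac--Rice reduction to a Wishart eigenvalue, the upper tail bound comes from Cauchy's integral formula, the lower bound from a translation, and the location of the bulk from one integration by parts. We use no large deviation theorem and evaluate no partition function. We also settle the threshold case, in which the original statement lists two different values.
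\end{abstract}

\maketitle

\section{Introduction and main results}

This paper gives an elementary derivation of the high dimensional growth rates, found by Garcia~\cite{G}, for the expected number of critical points of a Gaussian holomorphic section of $\mathcal O(N)\to\C\Pa^m$. The study of these points began with Douglas, Shiffman and Zelditch~\cite{DSZ1,DSZ2}, who were motivated by the counting of string vacua and considered mainly large degrees. Baugher~\cite{B} examined the dependence on the dimension and found the exact expected number of critical points of smallest index. Garcia, adapting the treatment of spherical spin glasses by Auffinger, Ben Arous and \v Cern\'y~\cite{ABC}, expressed the expected count for each index through one eigenvalue of a Wishart matrix, and then proved a large deviation principle for that eigenvalue.

Most of the work in \cite{G} lies in this last step, which follows the scheme of Ben Arous, Dembo and Guionnet~\cite{BDG}. The top eigenvalues are split off and the rest are compared with a smaller ensemble. This calls for the large deviation principle for the empirical measure, Selberg's integral and the asymptotics of a ratio of partition functions, exponential tightness, and the semicontinuity and value of a logarithmic potential. Varadhan's lemma then gives the rates. Our proof needs none of these. It never compares ensembles of different sizes in estimating a probability, and the rate function enters through the value of an explicit entire function.

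Here is the setting. Fix an integer $N\ge2$, and let $s$ be the $SU(m+1)$-invariant Gaussian section of $\mathcal O(N)$, normalized by $\E\|s(z)\|^2=1$ in the Fubini--Study metric. A critical point is a zero of $\nabla s$, where $\nabla$ is the Chern connection, and its index is the Morse index of $\log\|s\|^2$ there. For a Borel set $B\subset\R_+=[0,\infty)$, let $\cN_{m,q,N}(B)$ be the number of critical points of index $q$ with $\|s(z)\|^2\in(m+1)B$, and put $\cN_{m,N}(B)=\sum_q\cN_{m,q,N}(B)$. Let
$$\mu(dy)=\frac1{2\pi}\sqrt{\frac{4-y}{y}}\,dy,\qquad 0<y<4,$$
be the Marchenko--Pastur law. For $\gamma\in[0,1]$ define $s_\gamma\in[0,4]$ by $\mu[s_\gamma,4]=\gamma$. Finally, set
$$c=\frac12\Big(1-\frac2N\Big)\ge0,\qquad x_N=\frac N{N-1}\,x,\qquad I(u)=\int_4^u\sqrt{\frac{t-4}{4t}}\,dt\quad(u\ge4).$$
The main result is {\sc Theorem} 1.1 of \cite{G}.

\begin{theorem}\label{main}
Let $N\ge2$.

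(1) For a fixed integer $k\ge0$ and $x\ge0$,
\begin{align*}
\lim_{m\to\infty}\frac1m\log\E\,\cN_{m,2m-k,N}[x,\infty)&=
\begin{cases}\log(N-1)-c\,x_N-(k+1)I(x_N),&x_N\ge4,\\ \log(N-1)-4c,&x_N\le4,\end{cases}\\
\lim_{m\to\infty}\frac1m\log\E\,\cN_{m,2m-k,N}[0,x)&=
\begin{cases}\log(N-1)-4c,&x_N\ge4,\\ -\infty,&x_N<4.\end{cases}
\end{align*}

(2) If $0\le k(m)\le m$ and $k(m)/m\to\gamma\in[0,1]$, then
$$\lim_{m\to\infty}\frac1m\log\E\,\cN_{m,2m-k(m),N}(\R_+)=\log(N-1)-c\,s_\gamma .$$
\end{theorem}

\begin{remark}
In \cite{G} the two cases for $[0,x)$ are written as $x_N\ge4$ and $x_N\le4$, so that both values are asserted at $x_N=4$. We prove that the finite one is correct. Part (2) is stated there for $0<\gamma<1$; the endpoints cost nothing extra here.
\end{remark}

The other two results of \cite{G} on holomorphic sections follow in a few lines.

\begin{theorem}\label{smallest}
For $N\ge2$, $m\ge1$ and every Borel set $B\subset\R_+$,
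$$\E\,\cN_{m,m,N}(B)=(N-1)^m(m+1)^2\int_B\exp\Big[-\frac{m+1}2\Big(m+2-\frac2N\Big)x_N\Big]\,dx.$$
\end{theorem}

\begin{theorem}\label{total}
For $N\ge2$ and $x\ge0$,
$$\lim_{m\to\infty}\frac1m\log\E\,\cN_{m,N}(x,\infty)=\log(N-1)-c\,x_N-I(\max(x_N,4)).$$
\end{theorem}

The last term is misprinted in \cite{G}, where its integrand is not real.

Several ideas below have earlier sources. The reduction to a Wishart eigenvalue is Garcia's; we rederive it, and fix its constant by counting the critical points of a quadric. {\sc Lemma} \ref{cauchy} is an explicit instance of the inequalities of Mhaskar and Saff~\cite{MS} for weighted polynomials. Bloom~\cite{Bl} applied such inequalities to one variable of a $\beta$-ensemble at a time, although his derivation of the rate still passes through a ratio of partition functions. Closest to our upper bound are the confinement estimates of Ameur~\cite{Am} and Thoma~\cite{T}, obtained from maximum principles for Coulomb gases in dimension two and higher. Our integration by parts is a loop equation, as in Johansson~\cite{J}; see Bourgade, Mody and Pain~\cite{BMP} for its use in proving concentration. The translation is a variant of the shift of all eigenvalues by which \cite{G} recovers Edelman's law~\cite{E} for the smallest one. For moderate deviations of the $k$th eigenvalue, by different methods, see Baslingker~\cite{Ba}.

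{\sc Section} 2 describes a section near a critical point. {\sc Section} 3 proves all the eigenvalue estimates directly from the joint density. {\sc Section} 4 links the two by the Kac--Rice formula, and {\sc Section} 5 deduces the theorems. Throughout the geometric sections, $n=m+1$.

\section{Sections and their Hessians in local coordinates}

In the standard affine chart, $s$ is represented by the polynomial
$$f(z)=\sum_{|\alpha|\le N}\Big(\frac{N!}{\alpha!\,(N-|\alpha|)!}\Big)^{1/2}a_\alpha z^\alpha,\qquad z\in\C^m,$$
where the $a_\alpha$ are independent standard complex Gaussians. We have $\|s\|^2=|f|^2(1+|z|^2)^{-N}$, and $\nabla s$ has components
$$\xi_i=\partial_if-\frac{N\bar z_i}{1+|z|^2}\,f.$$
Reading off coefficients, $f(0)$, $\xi(0)=\partial f(0)$ and the symmetric matrix $Y=(\partial_i\partial_lf(0))$ are independent. The first is a standard complex Gaussian, the second has density $(\pi N)^{-m}$ at the origin, and the third has density proportional to $\exp[-\operatorname{Tr}(YY^*)/(2N(N-1))]$.

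Takagi's factorization \cite[Corollary 4.4.4]{HJ} writes any complex symmetric matrix as $UDU^T$, with $U$ unitary and $D=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ its matrix of singular values, in decreasing order. In these coordinates Lebesgue measure is a constant multiple of
\begin{equation}\label{jacobian}
\prod_{i<l}(\sigma_i^2-\sigma_l^2)\prod_i\sigma_i\,d\sigma_i\;dU.
\end{equation}
To check this classical formula, it is enough by invariance to differentiate at $U=1$. A skew-Hermitian variation $A$ of $U$ changes the entry $(i,l)$, $i<l$, by $(\sigma_l-\sigma_i)\operatorname{Re}A_{il}+\sqrt{-1}\,(\sigma_l+\sigma_i)\operatorname{Im}A_{il}$, while the entry $(i,i)$ changes by $d\sigma_i+2\sigma_iA_{ii}$, with $A_{ii}$ imaginary.

Suppose that $\xi(0)=0$ and $f(0)\ne0$. The real derivative of $\xi$ at $0$ is $w\mapsto Yw-Nf(0)\bar w$, and the quadratic part of $\log\|s\|^2$ is $\operatorname{Re}(w^TYw/f(0))-N|w|^2$. Write $Y=UDU^T$. In the variable $U^Tw$ both split into $m$ two-dimensional blocks, and the quadratic form has eigenvalues $-N\pm\sigma_i/|f(0)|$. Hence
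\begin{equation}\label{local}
|\det d\xi(0)|=\prod_{i=1}^m\big|\sigma_i^2-N^2|f(0)|^2\big|,\qquad \text{index}=2m-\#\{i:\sigma_i>N|f(0)|\}.
\end{equation}
The second formula holds provided that no $\sigma_i$ equals $N|f(0)|$, which is almost surely the case.

\section{The Wishart ensemble and its tail estimates}

Let $\Delta(\lambda)=\prod_{i<l}(\lambda_i-\lambda_l)$. We denote by $\Pa_n$ the probability measure on $\Lambda_n=\{\lambda_1>\dots>\lambda_n>0\}$ with density proportional to
$$\rho_n(\lambda)=\Delta(\lambda)\exp\Big(-\frac n2\sum_{i=1}^n\lambda_i\Big),$$
and by $\E_n$ its expectation. This is the eigenvalue law of a real Wishart matrix, but the matrix will play no role. We write $L_n(\varphi)=\frac1n\sum_i\varphi(\lambda_i)$ and $\mu(\varphi)=\int\varphi\,d\mu$. Apart from its support, all we need about $\mu$ is the standard integral
\begin{equation}\label{stieltjes}
\int\frac{\mu(dy)}{t-y}=\frac12-\frac12\sqrt{1-\frac4t},\qquad t\in\R\setminus[0,4].
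\end{equation}
For $t>4$ the right side is $\frac12-I'(t)$.

\subsection{The upper bound}

\begin{lemma}\label{cauchy}
For every polynomial $P$ of degree at most $n$ and every $u>4$,
$$\int_u^\infty|P(t)|e^{-nt/2}\,dt\le\frac{e^{-nI(u)}}{4\pi n\,I'(u)^3}\int_0^4|P(y)|e^{-ny/2}\,dy.$$
\end{lemma}

\begin{proof}
Call the last integral $J$, and consider the entire function
$$Q(z)=(1-z^2)\,z^n\,P(2+z+z^{-1})\,e^{-n(1+z)}.$$
For $z=e^{i\theta}$ and $y=2+2\cos\theta$ we have $|Q(z)|=|P(y)|e^{-ny/2}|dy/d\theta|$. So the integral of $|Q|$ over the unit circle is $2J$, and Cauchy's formula gives $|Q(r)|\le J/(\pi(1-r))$ for $0<r<1$.

Write $t>4$ as $2+r+r^{-1}$ with $0<r<1$. Then $I'(t)=\frac{1-r}{2(1+r)}$ and $I(t)=\frac12(r^{-1}-r)+\log r$, so that
$$|Q(r)|=(1-r^2)\,|P(t)|\,e^{-nt/2}\,e^{nI(t)}.$$
Since $(1-r)(1-r^2)\ge4I'(t)^2$ and $I'$ is increasing, for $t\ge u$ we obtain
$$|P(t)|e^{-nt/2}\le\frac{J\,e^{-nI(t)}}{4\pi I'(t)^2}\le\frac{J\,I'(t)e^{-nI(t)}}{4\pi I'(u)^3}.$$
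Now integrate over $[u,\infty)$.
\end{proof}

\begin{proposition}\label{upper}
For all $1\le j\le n$ and $u>4$,
$$\Pa_n(\lambda_j\ge u)\le\Big(\frac{e^{-nI(u)}}{4\pi I'(u)^3}\Big)^j.$$
\end{proposition}

\begin{proof}
List the eigenvalues in uniformly random order as $y_1,\dots,y_n$. Given all the others, $y_i$ has density proportional to $|P(y)|e^{-ny/2}$ on $\R_+$, where $P(y)=\prod_{l\ne i}(y-y_l)$. By {\sc Lemma} \ref{cauchy}, wherever the others may be, the conditional probability that $y_i\ge u$ is at most $p=e^{-nI(u)}/(4\pi nI'(u)^3)$. Applying this $j$ times, any $j$ prescribed coordinates all lie in $[u,\infty)$ with probability at most $p^j$. There are at most $n^j$ ways to choose them.
\end{proof}

\subsection{The bulk}

\begin{proposition}\label{bulk}
Let $\varphi$ be continuous on $\R_+$ and vanish at infinity, and let $\epsilon>0$. There is $\kappa>0$ such that $\Pa_n(|L_n(\varphi)-\mu(\varphi)|\ge\epsilon)\le e^{-\kappa n^2}$ for large $n$.
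\end{proposition}

\begin{proof}
Let $h_a(y)=1/(a+y)$ for $a>0$. Because $h_ah_b=(h_a-h_b)/(b-a)$, the uniformly closed span of these functions is an algebra, and by the Stone--Weierstrass theorem it contains $\varphi$. So we may assume $\varphi=h=h_a$. Put $g=L_n(h)$, $g_0=\mu(h)$ and $X=g-g_0$. By \eqref{stieltjes}, $g_0^2+g_0=1/a$.

Consider the vector field $V_i=\lambda_ih(\lambda_i)=1-ah(\lambda_i)$. As $(V_i-V_l)/(\lambda_i-\lambda_l)=ah(\lambda_i)h(\lambda_l)$,
\begin{align*}
\frac{\operatorname{div}(\rho_nV)}{\rho_n}&=a\sum_ih(\lambda_i)^2+a\sum_{i<l}h(\lambda_i)h(\lambda_l)-\frac{n^2}2(1-ag)\\
&=\frac{an^2}2\,X(1+g+g_0)+\frac a2\sum_ih(\lambda_i)^2 .
\end{align*}
For real $\tau$, the field $e^{\tau n^2X}\rho_nV$ decays exponentially. It has no flux through $\partial\Lambda_n$, since $\rho_n=0$ where $\lambda_i=\lambda_{i+1}$ and $V_n=0$ where $\lambda_n=0$. Its divergence therefore integrates to zero, which says that
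$$\E_n\big[He^{\tau n^2X}\big]=0,\qquad H=X(1+g+g_0)+\frac1{n^2}\sum_ih(\lambda_i)^2-\frac{2\tau}{an}\sum_i\lambda_ih(\lambda_i)^3 .$$
The last two terms of $H$ are together at most $1/(a^2n)+2|\tau|/a^3$ in absolute value. Take $\tau=a^3\epsilon/16$ and $n\ge8/(a^2\epsilon)$, so that this is at most $\epsilon/4$. Then $H\ge\epsilon/4$ wherever $X\ge\epsilon/2$, and $|H|$ is bounded by a constant $K=K(a,\epsilon)$. Thus
$$\frac\epsilon4\,e^{\tau n^2\epsilon}\,\Pa_n(X\ge\epsilon)\le\E_n\big[He^{\tau n^2X};\,X\ge\tfrac\epsilon2\big]=-\E_n\big[He^{\tau n^2X};\,X<\tfrac\epsilon2\big]\le Ke^{\tau n^2\epsilon/2}.$$
Taking $\tau=-a^3\epsilon/16$ and reversing the signs of $X$ and $H$ bounds $\Pa_n(X\le-\epsilon)$ in the same way.
\end{proof}

\begin{corollary}\label{quantile}
Let $1\le j=j(n)\le n$ with $j/n\to\gamma\in[0,1]$, and let $\epsilon>0$. Then $\Pa_n(\lambda_j\ge s_\gamma+\epsilon)\to0$, and there is $\kappa>0$ such that $\Pa_n(\lambda_j\le s_\gamma-\epsilon)\le e^{-\kappa n^2}$ for large $n$.
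\end{corollary}

\begin{proof}
Let $\varphi_v$ be $1$ to the left of $v$, $0$ to the right of $v+\epsilon$, and linear in between. For the second claim we may assume $s_\gamma>\epsilon$. If $\lambda_j\le s_\gamma-\epsilon$ then $L_n(\varphi_{s_\gamma-\epsilon})\ge1-j/n$, whereas $\mu(\varphi_{s_\gamma-\epsilon})<1-\gamma$; so {\sc Proposition} \ref{bulk} applies. Likewise, if $\lambda_j\ge s_\gamma+\epsilon$ then $L_n(\varphi_{s_\gamma})\le1-j/n$, whereas $\mu(\varphi_{s_\gamma})>1-\gamma$ when $\gamma>0$. When $\gamma=0$ we have $s_\gamma=4$, and the first claim follows from {\sc Proposition} \ref{upper} applied to $\lambda_1$.
\end{proof}

\subsection{The lower bounds}

\begin{proposition}\label{lower}
For fixed $j\ge1$, $u\ge4$ and $\delta>0$,
$$\liminf_{n\to\infty}\frac1n\log\Pa_n(u\le\lambda_j\le u+\delta)\ge-jI(u).$$
\end{proposition}

\begin{proof}
For $0<\epsilon<\delta/2$, let
$$\varphi(y)=\log\Big(1+\frac{u-4}{\epsilon+|4-y|}\Big),\qquad A=\{4-\epsilon\le\lambda_j\le\lambda_1\le4+\epsilon,\ L_n(\varphi)\ge\mu(\varphi)-\epsilon\}.$$
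By {\sc Proposition} \ref{bulk} and {\sc Corollary} \ref{quantile}, $\Pa_n(A)\to1$. Let $T$ add $b=u-4+\epsilon$ to each of $\lambda_1,\dots,\lambda_j$. This translation preserves volume and maps $A$ into $\Lambda_n\cap\{u\le\lambda_j\le u+\delta\}$. On $A$ we have $0<\lambda_i-\lambda_l\le\epsilon+|4-\lambda_l|$ for $i\le j<l$, so
$$\frac{\rho_n(T\lambda)}{\rho_n(\lambda)}=e^{-njb/2}\prod_{i\le j<l}\Big(1+\frac b{\lambda_i-\lambda_l}\Big)\ge\exp\Big[nj\Big(\mu(\varphi)-\epsilon-\frac b2\Big)-j^2\|\varphi\|_\infty\Big].$$
Integrating over $A$ shows that the lower limit in question is at least $j(\mu(\varphi)-\epsilon-b/2)$. As $\epsilon\downarrow0$, monotone convergence and \eqref{stieltjes} give
$$\mu(\varphi)\to\int\log\frac{u-y}{4-y}\,\mu(dy)=\int_4^u\!\!\int\frac{\mu(dy)}{t-y}\,dt=\frac{u-4}2-I(u),$$
while $b\to u-4$.
\end{proof}

The next lemma is needed only for the threshold $x_N=4$.

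\begin{lemma}\label{edge}
For large $n$, $\Pa_n(\lambda_1<4)\ge\frac14\exp(-n^{4/5})$.
\end{lemma}

\begin{proof}
Let $\delta=n^{-3/5}$. Since $I'(4+4\delta)\sim\frac12\delta^{1/2}$ and $I(4+4\delta)\sim\frac43\delta^{3/2}$, {\sc Proposition} \ref{upper} gives $\Pa_n(\lambda_1<4+4\delta)\ge\frac12$ for large $n$. By homogeneity of $\Delta$, the law of $\lambda/(1+\delta)$ has density $G_\delta=(1+\delta)^d\exp(-\frac{\delta n}2\sum_i\lambda_i)$ with respect to $\Pa_n$, where $d=n(n+1)/2$. As $\E_nG_{2\delta}=1$, we have $\E_nG_\delta^2=(1+\delta)^{2d}(1+2\delta)^{-d}\le e^{d\delta^2}$. By the Cauchy--Schwarz inequality,
\[\tfrac14\le\Pa_n(\lambda_1<4+4\delta)^2=\big(\E_n[G_\delta;\,\lambda_1<4]\big)^2\le e^{n^{4/5}}\,\Pa_n(\lambda_1<4).\qedhere\]
\end{proof}

\section{From critical points to the Wishart ensemble}

We now derive Garcia's identity.

\begin{theorem}\label{identity}
For $N\ge2$, $0\le k\le m$, $n=m+1$ and every Borel set $B\subset\R_+$,
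\begin{equation}\label{id}
\E\,\cN_{m,2m-k,N}(B)=\frac{2(N-1)^n}N\;\E_n\Big[e^{-nc\lambda_{k+1}};\ \lambda_{k+1}\in\tfrac N{N-1}B\Big].
\end{equation}
\end{theorem}

\begin{proof}
We use the Kac--Rice formula; see \cite[Chapter 6]{AW}, or \cite[Theorem 4.4]{DSZ1} for the present setting. For a smooth Gaussian field $\xi$ on $\R^{2m}$ with values in $\R^{2m}$ and nondegenerate one-point densities $p_{\xi(z)}$, it states that the zeros at which a condition on finitely many jointly Gaussian fields holds have intensity
$$p_{\xi(z)}(0)\;\E\big[\,|\det d\xi(z)|\,\mathbf 1\{\text{the condition holds at }z\}\ \big|\ \xi(z)=0\big].$$
By $SU(m+1)$-invariance, the expected count is the intensity at $z=0$ times the volume of $\C\Pa^m$. At $z=0$ the conditioning has no effect on $f(0)$ and $Y$. In what follows $C_m$ denotes constants that depend on $m$ alone, and not on $N$, $k$ or $B$.

Rescale by setting
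$$\eta_i=\frac{\sigma_i^2}{nN(N-1)}\quad(1\le i\le m),\qquad t=\frac{N^2|f(0)|^2}{nN(N-1)}.$$
By \eqref{jacobian}, $\eta$ has density $C_m\Delta(\eta)\exp(-\frac n2\sum_i\eta_i)$ on $\Lambda_m$. The independent variable $t$ has density $\frac{n(N-1)}Ne^{-nt/2-nct}$, and $\|s(0)\|^2\in nB$ means $t\in\frac N{N-1}B$. By \eqref{local}, the determinant is $(nN(N-1))^m\prod_i|\eta_i-t|$, and the index is $2m-k$ when exactly $k$ of the $\eta_i$ exceed $t$. In that case $\lambda=(\eta_1,\dots,\eta_k,t,\eta_{k+1},\dots,\eta_m)$ ranges over $\Lambda_n$, and $\Delta(\eta)\prod_i|\eta_i-t|=\Delta(\lambda)$. Including the factor $p_{\xi(0)}(0)=(\pi N)^{-m}$, we get
$$\E\,\cN_{m,2m-k,N}(B)=C_m\frac{(N-1)^n}N\;\E_n\Big[e^{-nc\lambda_{k+1}};\ \lambda_{k+1}\in\tfrac N{N-1}B\Big].$$

To find $C_m$, take $N=2$ and $B=\R_+$. Then $c=0$, and summing over $k$ shows that the expected number of critical points is $nC_m/2$. On the other hand, $s$ is now a quadratic form on $\C^n$. By Takagi's factorization it equals $\sum_id_iZ_i^2$ in suitable unitary coordinates, and almost surely the $d_i$ are positive and distinct. A unit vector $Z$ with $s(Z)\ne0$ is critical for $\log(|s(Z)|^2/|Z|^4)$ if and only if $d_iZ_i=s(Z)\bar Z_i$ for all $i$. This forces $d_i=|s(Z)|$ whenever $Z_i\ne0$, so the critical points are exactly the $n$ coordinate points. Hence $C_m=2$.
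\end{proof}

\section{Proofs of the theorems}

For $A\subset\R_+$ write $M_j(A)=\E_n[e^{-nc\lambda_j};\,\lambda_j\in A]$, and put $u=x_N$. The prefactor in \eqref{id} contributes $\log(N-1)$ to each limit, and $n/m\to1$. It remains to find the \emph{rate} $\lim\frac1n\log M_j(A)$, with $j=k+1$. Recall that $c\ge0$.

\subsection{Proof of Theorem \ref{main}}
First let $k$ be fixed and $A=[u,\infty)$ with $u\ge4$. For every $\delta>0$,
$$e^{-nc(u+\delta)}\,\Pa_n(u\le\lambda_j\le u+\delta)\le M_j(A)\le e^{-ncu}\,\Pa_n(\lambda_j\ge u).$$
By {\sc Propositions} \ref{lower} and \ref{upper}, the rate is $-cu-jI(u)$. (For $u=4$, bound the last probability by $1$.)

Next let $k$ be fixed and $A=[0,u)$ with $u<4$. {\sc Corollary} \ref{quantile} with $\gamma=0$ gives $M_j(A)\le\Pa_n(\lambda_j<u)\le e^{-\kappa n^2}$, so the rate is $-\infty$.

Three cases are left: $A=[u,\infty)$ with $u<4$, and $A=[0,u)$ with $u\ge4$, both for fixed $k$, so that $\gamma=0$ and $s_\gamma=4$; and $A=\R_+$ with $j/n\to\gamma$. In each of them, {\sc Corollary} \ref{quantile} shows that for $\epsilon>0$ and large $n$,
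$$e^{-nc(s_\gamma+\epsilon)}\,\Pa_n(\lambda_j\in A,\ \lambda_j\le s_\gamma+\epsilon)\le M_j(A)\le e^{-nc(s_\gamma-\epsilon)}+e^{-\kappa n^2}.$$
By the same corollary the probability on the left tends to $1$, except when $A=[0,4)$. In that case it is at least $\Pa_n(\lambda_1<4)$, which is $e^{-o(n)}$ by {\sc Lemma} \ref{edge}. Letting $\epsilon\downarrow0$, the rate is $-cs_\gamma$ in all three cases. \qed

\subsection{Proof of Theorem \ref{smallest}}
Adding $t\ge0$ to every coordinate maps $\Lambda_n$ onto $\Lambda_n\cap\{\lambda_n>t\}$ and multiplies $\rho_n$ by $e^{-n^2t/2}$. So $\lambda_n$ has density $\frac{n^2}2e^{-n^2t/2}$. Insert this in \eqref{id} with $k=m$, and substitute $t=x_N$. \qed

\subsection{Proof of Theorem \ref{total}}
We need the rate of $\sum_{j=1}^nM_j(u,\infty)$. The sum is at most $ne^{-ncu}\,\Pa_n(\lambda_1\ge u)$, which gives the upper bound, by {\sc Proposition} \ref{upper} when $u>4$ and trivially otherwise. For $u\ge4$, the term $j=1$ gives the lower bound by {\sc Theorem} \ref{main}, since $\lambda_1$ has no atoms. For $u<4$ and $0<\epsilon<4-u$, choose $\gamma$ with $s_\gamma=u+\epsilon$ and take $j=\lceil\gamma n\rceil$. By {\sc Corollary} \ref{quantile}, $M_j(u,\infty)\ge(1-o(1))e^{-nc(u+2\epsilon)}$. Let $\epsilon\downarrow0$. \qed

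\end{document}
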